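# The Price of Censoring in Reinforcement Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that abstains does not see how its episode would have ended. We determine what this censoring costs when the agent's observations need not be Markov. The benchmark is the best memoryless abstention rule whose effective horizon length (expected number of interactions per episode) is at most $d$. There are $S$ observations, horizon $H$, $K$ episodes, and returns in $[0,1]$. If abandoned episodes could be watched to the end, the minimax regret would be $\widetilde\Theta(\sqrt{SdK})$. Under censoring it is $\Theta((SdK^2)^{1/3})$ for $Sd\le K\le SH^3/d^2$. For larger $K$ it is $\widetilde\Theta(\sqrt{SHK})$, so a short effective horizon no longer helps. The hard instances are tabular Markov chains with four hidden bits, and a memoryless rule is optimal in each of them. A constant sub-optimality gap does not improve these rates until $K$ is exponential in $H$. Up to a square root of a logarithm, we also find the minimax regret when $m$ abandoned episodes may be inspected, and under general tail bounds on the episode length.

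## 1 Introduction

Abstention lets an agent leave an unpromising episode and collect a known fallback reward. Anonymous (2027) studies this option in tabular Markov decision processes (MDPs). That paper explains its benefit through two quantities: the effective horizon length (EHL) $d^\star$ and the minimum sub-optimality gap (MSG) $\gamma_{\min}$. It also notes a tension with exploration, since an agent that leaves early collects less data.

Its bounds do not isolate that tension, because they do not compare the agent with one that abstains and still sees the rest of the episode. They also assume an observed Markov state, which lets data from one route into a state serve every other route. This is a strong assumption in the motivating applications. A monitor that halts a robot or a language model usually sees only a sensor reading or a confidence score. We therefore ask:

*Does a short effective horizon still make learning easier when abstention hides the future and the observation does not summarize the past?*

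We fix the controller that chooses the base actions and learn only when to abstain. Losing the Markov property turns out to be harmless if nothing is censored. With censoring, the exponent of $K$ changes.

**Table 1.** Minimax expected regret against gates of EHL at most $d$, with returns in $[0,1]$. The last row uses $R_0=\min\{K,(SdK^2)^{1/3},\sqrt{SHK}\}$. Each $\widetilde\Theta$ hides at most a factor $O(\sqrt{\log K})$.

| Feedback | Range | Regret | Theorems |
|---|---|---|---|
| Uncensored | $K\ge Sd$ | $\widetilde\Theta(\sqrt{SdK})$ | 2, 4 |
| Censored | $Sd\le K\le SH^3/d^2$ | $\Theta((SdK^2)^{1/3})$ | 1, 4 |
| Censored | $K\ge SH^3/d^2$ | $\widetilde\Theta(\sqrt{SHK})$ | 1, 4 |
| Censored, $m$ audits | $1\le m\le K$ | $\widetilde\Theta(\min\{R_0,K\sqrt{Sd/m}\})$ | 1, 2, 4 |

Our contributions are as follows.

- **Lower Bounds (Theorems 4 and 5).** Our main result is that censoring multiplies the regret by $\min\{(K/Sd)^{1/6},\sqrt{H/d}\}$, up to logarithms. The lower bound holds even when a memoryless rule is optimal among all stopping rules. It survives a constant MSG for all $K\le2^{H/3}$.
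- **Upper Bounds (Theorems 1 and 2).** One algorithm attains every rate in Table 1. In the $K^{2/3}$ regime it is optimal up to an absolute constant. Without audits it uses $O(Kd)$ expected interactions whenever $d^\star\le d$, with no gap assumption.
- **Illustrative Examples (Section 6).** Under a general tail bound, the regret is governed by a high quantile of the episode length. Every exponent of $K$ between $1/2$ and $1$ occurs.

## 2 Related Works

**Abstention and optimal stopping.** After returns are divided by $H$, Anonymous (2027) proves a lower bound $\Omega(\sqrt{SAKd^\star})$ for MDPs with $A\ge2$ base actions. Its upper bound has leading term $\widetilde O(\sqrt{SAHKd^\star})$. Davidov et al. (2026) analyze value-based abstention for language models. Censoring by a single abstention decision appears in Cortes et al. (2018) and Yu & Blanchard (2026). Regret bounds for repeated stopping typically assume independent offers (Gatmiry et al., 2024; Harada et al., 2025). Goel et al. (2017) use the fact that one complete trajectory evaluates every stopping rule. We know of no earlier lower bound showing that censoring removes the benefit of a short expected length. We fix the base actions because learning them without the Markov property can need exponentially many episodes in $H$ (Krishnamurthy et al., 2016).

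**Online learning with one-sided feedback.** The closest algorithmic work is Cesa-Bianchi et al. (2017), whose importance weighting we use. Their rates for Lipschitz policies are worse under one-sided feedback than under full information, but they give no matching one-sided lower bound. Their estimator with a time-out already gives Theorem 1's regret up to a logarithmic factor. To remove that factor in the $K^{2/3}$ regime and to control interactions, we add two known devices: nested exponential weights (Martin et al., 2022) and a per-step cost perturbation (Tarbouriech et al., 2020). The rate $K^{2/3}$ is also known for weakly observable feedback graphs (Alon et al., 2015). Its cause here is different, since every rule observes its own payoff.

**Lower-bound techniques.** Hiding one profitable context among many is the idea behind lower bounds for apple tasting (Helmbold et al., 2000). We combine it with the $\chi^2$ method for mixtures (Ingster & Suslina, 2003) and paired perturbations (Paninski, 2008). As in Anonymous (2027, Theorem 4), we follow the learner only until it has spent an exploration budget.

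## 3 Preliminaries

**Episodes with Abstention.** Each episode is an independent sequence $(s_1,\dots,s_{H+1})$ drawn from an unknown, arbitrary law on $\mathcal S^{H+1}$, where $|\mathcal S|=S\ge2$. Stopping at step $h$ pays a known amount $y_h=y_h(s_1,\dots,s_h)\in[0,1]$. In episode $k$ the learner sees the observations one at a time and chooses a stopping time $\tau_k\in[H+1]$. It receives $y^k_{\tau_k}$ and sees nothing further. The number of interactions is $N_{\rm int}(K)=\sum_k(\tau_k-1)$.

An MDP with abstention under a fixed controller fits this model with $y_h=(\sum_{t<h}r_t+G_h(s_h))/H$, where $G$ is the fallback and $G_{H+1}=0$.

**Audits.** After stopping, the learner may *audit* the episode. An audit reveals the whole sequence and does not change the payoff. At most $m$ audits are allowed. Thus $m=0$ is censored feedback and $m=K$ is uncensored feedback.

**Definition 1 (Gates and EHL).** A *gate* is a set $g\subseteq[H]\times\mathcal S$. It stops at the first step $\tau(g)=h$ with $(h,s_h)\in g$, and at $H+1$ if there is none. Write
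$$L(g)=\tau(g)-1,\qquad V(g)=\mathbb E\,y_{\tau(g)},\qquad d(g)=\mathbb E\,L(g).$$
Let $d^\star$ be the largest $d(g)$ among gates that maximize $V$.

**Definition 2 (MSG).** At a history $s_{1:h}$ of positive probability with $h\le H$, subtract from $y_h$ the best expected payoff available by continuing. The smallest positive value of this difference is $\gamma_{\min}$. This is the definition of Anonymous (2027), with histories as states.

**Regret.** For a known $d\in[1,H]$, define
$$\mathrm{Reg}_d(K)=K\max_{g:\,d(g)\le d}V(g)-\mathbb E\sum_{k=1}^Ky^k_{\tau_k}.$$
If $d^\star\le d$, this is the regret against the best gate. The learner may use any randomized, history-dependent stopping rule.

## 4 Algorithm

The algorithm has four inputs: a time-out $D\le H$, a per-step charge $\lambda\in[0,1/D]$, an exploration probability $\xi$, and learning rates $0<\eta_0\le\dots\le\eta_J$, where $J=\lfloor\log_2D\rfloor$. It uses gates $g\subseteq[D]\times\mathcal S$, which are forced to stop at step $D+1$.

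**Nested Weights.** Split $[D]$ into blocks $B_j=\{2^j,\dots,2^{j+1}-1\}\cap[D]$. Let $j(h)$ be the block of step $h$, with $j(D+1)=J$. A gate is a tuple $(g_0,\dots,g_J)$, where $g_j$ ranges over the family $\mathcal G_j$ of subsets of $B_j\times\mathcal S$. For a function $F$ on gates, set $F_J=F$ and
$$F_{j-1}(g_{<j})=-\frac1{\eta_j}\ln\Big(\frac1{|\mathcal G_j|}\sum_{g_j\in\mathcal G_j}e^{-\eta_jF_j(g_{\le j})}\Big),\qquad j=J,\dots,0.\tag{1}$$
Let $\nu_F$ be the law on gates with $\nu_F(g_j\mid g_{<j})\propto e^{-\eta_jF_j(g_{\le j})}$.

**Algorithm 1 (Nested Gate Weights).** Start with $F=0$. In episode $k$:

1. Put $\nu_k=\nu_F$. With probability $\xi$, run until step $D+1$. Otherwise follow a gate drawn from $\nu_k$.
2. For $h\le\tau_k$, compute
$$P_h=\nu_k\{g:\tau(g)\ge h\},\qquad Q_h=(1-\xi)P_h+\xi,\qquad \ell_h=1-y_h+\lambda(h-1).$$
3. For every gate $g$, add $\widehat\ell_k(g)=\mathbf 1\{\tau(g)\le\tau_k\}\,\ell_{\tau(g)}/Q_{\tau(g)}$ to $F(g)$.

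Steps 2 and 3 use only the observed prefix.

**Audited Variant.** Audit the first $m$ episodes. In them use $\xi=0$ and $\widehat\ell_k(g)=\ell_{\tau(g)}$. In each later episode, draw a gate from $\frac1m\sum_{k\le m}\nu_k$.

## 5 Regret Upper Bounds

The tunings and proofs are in Appendix A.

**Theorem 1 (Censored Upper Bound).** *Let $K\ge Sd$ and $x=Kd^2/(SH^3)$. Define*
$$\overline R=\begin{cases}(SdK^2)^{1/3},&x\le1,\\ \sqrt{SHK(1+\ln x)},&x>1.\end{cases}$$
*Without audits, Algorithm 1 can be tuned so that on every instance*
$$\mathrm{Reg}_d(K)+\frac{\overline R}{2Kd}\,\mathbb E N_{\rm int}(K)\le54\,\overline R.$$
*In particular, $\mathrm{Reg}_d(K)\le54\overline R$. If $d^\star\le d$, then also $\mathbb EN_{\rm int}(K)\le108Kd$.*

**Theorem 2 (Audited Upper Bound).** *For $1\le m\le K$, the audited variant can be tuned so that on every instance*
$$\mathrm{Reg}_d(K)\le6K\sqrt{\frac{Sd\,\log_2(2\min\{H,m\})}{m}}.$$

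At $m=K$ this is $\widetilde O(\sqrt{SdK})$. Without censoring, the EHL therefore replaces the horizon for an arbitrary observation process.

## 6 Illustrative Examples

One may know more about the benchmark's length than its mean. Let $q:\{0,1,\dots\}\to(0,1]$ be nonincreasing. Let $\mathrm{Reg}_q(K)$ be the regret against gates satisfying $\mathbb P(L(g)>h)\le q(h)$ for all $h$. Define $D_q$ as the smallest $D\in[H]$ with $q(D)\le\sqrt{SD/K}$, or as $H$ if there is none.

**Theorem 3 (General Tails).** *Suppose $H\ge22$, $K\ge256$, and $q(h)\ge2^{-h/4}$ for all $h$. Put $R_q=\min\{K,\sqrt{SD_qK}\}$. Without audits, the minimax value of $\mathrm{Reg}_q(K)$ lies between $c_0R_q$ and $5R_q\sqrt{\ln(eK)}$, where $c_0>0$ is an absolute constant.*

The proof is in Appendix C. The upper bound uses $q$ only to choose the time-out $D_q$, so a fixed time-out captures nearly all the worst-case benefit of knowing $q$. In both examples below, $K\ge3Sd$ and $H$ is large enough that $D_q<H$.

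**Example 1 (Geometric Survival).** Let $q(h)=e^{-h/d}$ with $d\ge6$. The good-state survival MDP of Anonymous (2027) has a tail of this kind. Here $D_q\asymp d\ln(K/Sd)$, so the regret is $\Omega(\sqrt{SdK\ln(K/Sd)})$. Even a geometric tail does not restore the rate $\sqrt{SdK}$ exactly.

**Example 2 (Polynomial Survival).** Let $q(h)=\min\{1,(d/h)^\alpha\}$ with $\alpha>0$ and $d\ge\max\{1,3\alpha\}$. Here $D_q\asymp(d^{2\alpha}K/S)^{1/(2\alpha+1)}$, and the regret is
$$\widetilde\Theta\big((Sd)^{\frac{\alpha}{2\alpha+1}}K^{\frac{\alpha+1}{2\alpha+1}}\big).$$

## 7 Regret Lower Bounds

Our hard instances depart only slightly from the tabular model. Call an instance *almost Markov* if it has the following three properties.

- The observations become a time-inhomogeneous Markov chain once four hidden bits are appended.
- The payoffs are $y_h=G_h(s_h)/H$ for a known fallback $G_h:\mathcal S\to[0,H-h+1]$.
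- Some gate is optimal among all history-dependent stopping rules.

**Theorem 4 (EHL-dependent Lower Bound).** *Let $S\ge2$, $H\ge22$, $3\le d\le H$, $K\ge256$ and $0\le m\le K$. For every learner with at most $m$ audits, there is an almost Markov instance with $d^\star\le d$ on which*
$$\mathrm{Reg}_d(K)\ge10^{-8}\min\Big\{K,\ (SdK^2)^{1/3},\ \sqrt{SHK},\ K\sqrt{Sd/m}\Big\}.$$
*The last term is omitted when $m=0$.*

When $K/Sd$ and $H/d$ are large, regret $O(\sqrt{SdK})$ therefore needs an audit budget that is a constant fraction of all episodes.

The idea of the proof is as follows. Each episode opens with one of $M$ random addresses and then has a tail of about $w$ steps. Entering the tail is costly, except at one unknown address, where a suitable gate makes a profit. A gate can reject wrong addresses in $O(1)$ expected steps, so $M\approx w/d$ keeps its EHL below $d$.

We design the tail so that merely *detecting* the profit takes about $Sw$ entries. The learner must then pay about $MSw$ to test the addresses, or about $K/M$ to ignore them. These costs balance at $w\approx(d^2K/S)^{1/3}$.

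**Theorem 5 (Lower Bound with Constant MSG).** *If $m=0$ and $K\le2^{H/3}$, the instance in Theorem 4 can be chosen with $\gamma_{\min}\ge1/2560$.*

Consequently, no censored learner has regret $\widetilde O(\sqrt{SKd^\star}+\mathrm{poly}(S,H)/\gamma_{\min})$ on all almost Markov instances. Both theorems are proved in Appendix B.

## 8 Conclusion

When observations need not be Markov, an uncensored learner pays for the mean length of the benchmark's episodes. A censored learner pays for a high quantile of that length, which changes the rate from $\sqrt{SdK}$ to $(SdK^2)^{1/3}$. Our bounds match up to constants in this regime and up to $O(\sqrt{\log K})$ elsewhere. They are statistical results: Algorithm 1 takes time exponential in $SD$, needs to know $d$, and does not learn the base actions.

## A Proofs of the Upper Bounds

Evaluate all gates on the complete sequence of episode $k$. Write $p_h=\nu_k\{g:\tau(g)=h\}$, $\bar y_k=\sum_hp_hy_h$ and $\bar L_k=\sum_hp_h(h-1)$. Since $\sum_j2^j\mathbf 1\{\tau\ge2^j\}\le2\tau-1$, we have
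$$\sum_j2^jP_{2^j}\le2\bar L_k+1.\tag{2}$$
We also have $Q_h\ge\max\{P_h,\xi\}$ and $p_h=P_h-P_{h+1}$. So for every $h_0$ and every $a\ge\xi>0$,
$$\sum_{h\ge h_0}\frac{p_h}{Q_h}\le\int_0^{P_{h_0}}\frac{dt}{\max\{t,\xi\}}\le1+\ln\frac a\xi+\frac{P_{h_0}}a.\tag{3}$$
Both theorems follow from the next lemma, which is proved in Appendix A.3.

**Lemma 1 (Regret Decomposition).** *For every gate $g\subseteq[H]\times\mathcal S$,*
$$KV(g)-\mathbb E\sum_k(\bar y_k-\lambda\bar L_k)\le\lambda Kd(g)+K\,\mathbb P(L(g)>D)+\sum_j\frac{S|B_j|\ln2}{\eta_j}+\mathbb E\sum_k\Gamma_k,$$
*where $\Gamma_k=2\sum_h\eta_{j(h)}p_h/Q_h$. The same bound holds for the audited episodes, with $m$ in place of $K$ and $1$ in place of $Q_h$.*

### A.1 Proof of Theorem 1

Let $\rho=\overline R/K$. If $x\le1$, then $\rho=(Sd/K)^{1/3}\le1$ and $d/\rho\le H$. If $x>1$, then $\rho\le\sqrt{SHx/K}=d/H\le1$. Choose
$$\xi=\rho,\qquad\lambda=\frac\rho d,\qquad D=\min\{H,\lfloor d/\rho\rfloor\},\qquad\Lambda=1+\ln\frac d{\rho D},\qquad\eta_j=\frac\rho\Lambda\,2^{-(J-j)/2}.$$
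Then $\lambda D\le1$ and $\Lambda\ge1$.

Fix a gate with $d(g)\le d$. The first two terms in Lemma 1 are each at most $\rho K$. For the second, use Markov's inequality when $D<H$. The third term is at most
$$\frac{S\Lambda2^J\ln2}{\rho}\sum_{i\ge0}2^{-i/2}\le\frac{3SD\Lambda}\rho.$$

To bound $\Gamma_k$, apply (3) to block $j$ with $h_0=2^j$ and $a=8d/2^j\ge\rho$. Put $i=J-j$. Since $D<2^{J+1}$,
$$1+\ln(a/\rho)\le\Lambda+(i+4)\ln2\le\Lambda(i+4).$$
Using (2), $\eta_j\le\rho$ and $\sum_{i\ge0}(i+4)2^{-i/2}\le22$, we obtain
$$\Gamma_k\le44\rho+\frac{2\rho}{8d}(2\bar L_k+1)\le44.25\rho+\frac\lambda2\bar L_k.$$

Forced exploration lowers an episode's expected payoff by at most $\rho$. It raises the expected length by at most $\rho D\le d$. Adding all terms gives
$$\mathrm{Reg}_d(K)+\frac\lambda2\,\mathbb EN_{\rm int}(K)\le48\rho K+\frac{3SD\Lambda}\rho.$$

If $x\le1$, then $d/(2\rho)\le D\le d/\rho$. So $\Lambda\le2$, and the last term is at most $6Sd/\rho^2=6\rho K$. If $x>1$, then $D=H$ and $d/(\rho H)\le\sqrt x$. So $\Lambda\le1+\ln x$, and the last term is at most $3\rho K$. This proves the main inequality.

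The algorithm follows a gate in every episode. Hence $\mathrm{Reg}_d(K)\ge0$ when $d^\star\le d$, and the interaction bound follows. ∎

### A.2 Proof of Theorem 2

Let $\rho=\sqrt{Sd\log_2(2\min\{H,m\})/m}$. The claim is trivial if $\rho>1$, so assume $\rho\le1$. Choose $\lambda=\rho/d$, $D=\min\{H,\lfloor d/\rho\rfloor\}$ and $\eta_j=\lambda2^j/4$.

Since $d/\rho\le\sqrt{dm}\le m$, we have $J+1\le\log_2(2\min\{H,m\})$. The third term in Lemma 1 is therefore at most $3S(J+1)/\lambda\le3\rho m$. The first two are each at most $\rho m$, as before. By (2), $\Gamma_k\le\lambda\bar L_k+\lambda/2$. For $d(g)\le d$, it follows that
$$mV(g)-\mathbb E\sum_{k\le m}\bar y_k\le6\rho m.$$
Episodes are i.i.d., so each later episode has expected payoff $\frac1m\mathbb E\sum_{k\le m}\bar y_k$. The total regret is at most $6\rho K$. ∎

### A.3 Auxiliary Lemmas

Write $\Phi(F)=F_{-1}$ for the last term of recursion (1).

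**Lemma 2 (One-step Inequality).** *Let $f\ge0$ and $\iota\in\{0,\dots,J\}$ be functions of the gate. Suppose that, for every $j$, the prefix $g_{\le j}$ determines whether $\iota=j$, and determines $f$ when $\iota=j$. Then*
$$\Phi(F+f)-\Phi(F)\ge\mathbb E_{\nu_F}\big[f-\tfrac12\eta_\iota f^2\big].$$

*Proof.* Expectations are under $\nu_F$. Put $Z_j=(F+f)_j-F_j\ge0$ and $\psi_j(z)=(1-e^{-\eta_jz})/\eta_j$. Recursion (1) gives
$$\psi_j(Z_{j-1})=\mathbb E[\psi_j(Z_j)\mid g_{<j}].$$
On $\{\iota=j\}$ we have $Z_j=f$, because $f$ is constant over all extensions of $g_{\le j}$. Moreover, $\psi_j\ge\psi_{j+1}$ because $\eta_j\le\eta_{j+1}$.

Let $I_j=\mathbb E[\mathbf 1\{\iota\ge j\}\psi_j(Z_{j-1})]$ and $I_{J+1}=0$. The event $\{\iota\ge j\}$ depends only on $g_{<j}$, so
$$I_j=\mathbb E[\mathbf 1\{\iota\ge j\}\psi_j(Z_j)]\ge\mathbb E[\mathbf 1\{\iota=j\}\psi_j(f)]+I_{j+1}.$$
Summing over $j$ gives $Z_{-1}\ge I_0\ge\mathbb E\,\psi_\iota(f)$. Finally, $\psi_j(z)\ge z-\eta_jz^2/2$ for $z\ge0$. ∎

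*Proof of Lemma 1.* Let $g'$ be $g$ with a forced stop at $D+1$. Then $d(g')\le d(g)$ and $V(g')\ge V(g)-\mathbb P(L(g)>D)$. Keeping one summand at each level of (1) gives
$$\Phi(F)\le F(g')+\sum_j\frac{S|B_j|\ln2}{\eta_j}.$$
Also $\Phi(0)=0$. Apply Lemma 2 in each episode with $f=\widehat\ell_k$ and $\iota=j(\tau(\cdot))$, and telescope:
$$\sum_k\big(\mathbb E_{\nu_k}\widehat\ell_k-\widehat\ell_k(g')\big)\le\sum_j\frac{S|B_j|\ln2}{\eta_j}+\frac12\sum_k\mathbb E_{\nu_k}\big[\eta_\iota\widehat\ell_k^{\,2}\big].$$
Condition on the past and on the complete sequence of episode $k$. Then $\mathbb P(\tau_k\ge h)=Q_h$. Since $0\le\ell_h\le2$, a gate stopping at $h$ has an estimate with mean $\ell_h$ and second moment at most $4/Q_h$. Taking expectations proves the lemma. In an audited episode the estimate equals $\ell_h$. ∎

## B Proofs of the Lower Bounds

### B.1 Construction of the Hard Instances

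Fix integers $b\ge4$ and $w\ge1$ with $h_\circ:=b+6w+1\le H/2$, and fix $\kappa\in(0,1/20]$. Put
$$M=2^b,\qquad n=(S-1)w,\qquad\theta=\kappa/16,\qquad\mathcal S=\{0,\dots,S-1\}.$$

**Observations.** The first observation is $s_1=0$. It is followed by three phases.

- *Address.* Steps $2,\dots,b+1$ show independent uniform bits.
- *Marks.* Three windows of $2w$ steps follow. In each window exactly one step shows a nonzero symbol. Its position and symbol are uniform over the $2n$ possibilities, independently of the address and the other windows. Identify these possibilities with $[n]\times\{\pm1\}$, and write $(i_t,\varepsilon_t)$ for the mark of window $t$.
- *Outcome.* Step $h_\circ+1$ shows a bit $Y$. All later steps show $0$.

The marks and the outcome form the *tail*. The learner *enters* if it continues past step $b+1$.

**Payoffs.** For $h\le h_\circ+1$, let $y_h=(1+z_h)/4$, where
$$z_h=\tfrac12+\theta\quad(h\le b+1),\qquad z_h=\tfrac12\quad(b+1<h\le h_\circ),\qquad z_{h_\circ+1}=s_{h_\circ+1}.$$
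All later payoffs are $0$. The fallback $G_h=Hy_h$ is admissible, because $Hy_h\le H/2\le H-h+1$ for $h\le h_\circ+1$. It is the same in every instance.

**The planted law.** An instance is indexed by an address $c\in\{0,1\}^b$ and by $\sigma=(\sigma_1,\sigma_2,\sigma_3)\in(\{\pm1\}^n)^3$. The signs $u_t=\varepsilon_t\sigma_t(i_t)$ are independent and uniform. Define
$$f_\sigma=u_1u_2+u_1u_3+u_2u_3+u_1u_2u_3,$$
$$\mathbb P(Y=1\mid\text{address, marks})=\tfrac12-3\kappa+\kappa f_\sigma\mathbf 1\{\text{address}=c\}.$$
When $3,2,1,0$ of the signs are positive, $f_\sigma$ equals $4,-2,0,2$ respectively. The *reference law* omits the last term.

Two features of $f_\sigma$ matter. It exceeds $3$ only when all signs are positive, and a memoryless gate can check this. It also has no linear term, which makes it hard to detect.

**Properties.** The conditional mean of $Y$ is $\frac12+\kappa$ if the address is $c$ and all three signs are positive. Otherwise it is at most $\frac12-\kappa$. So the best expected value of $z$ after entering is $\frac12+\kappa/8=\frac12+2\theta$ at address $c$, and $\frac12$ at any other address. Not entering gives $\frac12+\theta$. We draw four conclusions.

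**(P1)** Let $g^\star$ stop at the first address bit that differs from $c$, at the first negative mark, and otherwise at step $h_\circ+1$. This gate is optimal among all stopping rules. The observations become Markov once we record whether the address has matched so far, whether the current window's mark has appeared, and the number of positive signs. These take four bits, so the instance is almost Markov.

**(P2)** An optimal gate enters at $c$ and at no address that differs from $c$ in one bit. It must therefore stop at the first mismatch. It must also stop by step $h_\circ+1$. Hence $d^\star\le2+6w/M$.

**(P3)** Stopping can be strictly better than continuing only at steps $b+1$, $h_\circ$ and $h_\circ+1$. When it is, the margins are at least $\theta/4$, $\kappa/4$ and $1/4$ respectively. Hence $\gamma_{\min}\ge\kappa/64$.

**(P4)** Call an episode a *mistake* if the learner enters at an address other than $c$, or fails to enter when the address is $c$. Condition on the past, the address and the entry decision. The values above show that the regret against $g^\star$ is at least $\theta/4=\kappa/64$ times the expected number of mistakes.

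### B.2 Auxiliary Lemmas

**Lemma 3 (Detection Is Hard).** *Suppose $t\kappa^2\le n/400$. Let $\mathbb Q_0$ be the law of $t$ independent reference tails. Let $\mathbb Q_1$ be the law obtained by drawing $\sigma$ uniformly and then drawing $t$ independent tails at address $c$. Then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le1/4$.*

*Proof.* Put $\mu=\frac12-3\kappa$ and $v=\mu(1-\mu)\ge1/5$. Given $\sigma$, one tail has likelihood ratio $1+\kappa f_\sigma(Y-\mu)/v$.

Let $\sigma'$ be an independent copy of $\sigma$, and put $r_j=\frac1n\sum_i\sigma_j(i)\sigma_j'(i)$. Distinct monomials in $\varepsilon_1,\varepsilon_2,\varepsilon_3$ are orthogonal. Averaging over the marks therefore gives
$$\langle f_\sigma,f_{\sigma'}\rangle=r_1r_2+r_1r_3+r_2r_3+r_1r_2r_3\le\tfrac43\sum_jr_j^2.$$
Here we used $|r_1r_2r_3|\le|r_1r_2r_3|^{2/3}\le\frac13\sum_jr_j^2$. Consequently,
$$1+\chi^2(\mathbb Q_1\|\mathbb Q_0)=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{\kappa^2}v\langle f_\sigma,f_{\sigma'}\rangle\Big)^t\le\mathbb E\exp\Big(\frac n{60}\sum_jr_j^2\Big).$$
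The $r_j$ are independent averages of $n$ uniform signs. For a standard Gaussian $\zeta$ and $0<a<1/2$,
$$\mathbb E e^{anr_j^2}=\mathbb E e^{\sqrt{2an}\,\zeta r_j}\le\mathbb Ee^{a\zeta^2}=(1-2a)^{-1/2}.$$
Thus $\chi^2\le(30/29)^{3/2}-1\le1/4$, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/4$. ∎

**Lemma 4 (Searching the Addresses).** *Suppose $K\ge M^2$. Put $T=K/M^2+8m/M$ and $\kappa=\frac1{20}\min\{1,\sqrt{n/T}\}$. For every learner with at most $m$ audits, some instance $(c,\sigma)$ has regret against $g^\star$ at least*
$$\frac{\kappa K}{2^{13}M}=\frac1{20\cdot2^{13}}\min\Big\{\frac KM,\ K\sqrt{\frac n{K+8mM}}\Big\}.\tag{4}$$

*Proof.* Draw the $K$ addresses in advance, and give each address its own list of independent tails. When an episode is entered, or is audited without being entered, it uses the next tail on the list for its address. This decision precedes any observation of that tail, so the interaction has the correct law. Let $\mathbb P_0$ be the reference law. Let $\mathbb P_c$ be the planted law, averaged over uniform $\sigma$.

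**Step 1: Find a neglected address.** Put $T_1=\lfloor K/M^2\rfloor\ge K/(2M^2)$ and $U=MT_1/8$. Follow the run up to and including its $U$-th decision to enter, or to its end if there are fewer entries. Let $\mathcal E_c$ be the event that, during this period, address $c$ is entered at least $T_1$ times or audited more than $8m/M$ times.

Each of these two conditions holds for at most $M/8$ addresses. Hence some $c$ has $\mathbb P_0(\mathcal E_c)\le1/4$. Fix this $c$.

**Step 2: Change the measure.** Before $\mathcal E_c$ is decided, at most $\lfloor T\rfloor$ tails have been read from the list of $c$. So $\mathcal E_c$ is a function of the first $\lfloor T\rfloor$ tails on that list, the other lists, the addresses, and the learner's random seed. These four objects are independent, and only the first has different laws under $\mathbb P_0$ and $\mathbb P_c$. Lemma 3 gives $\mathbb P_c(\mathcal E_c)\le1/2$.

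Let $K_c$ be the number of episodes with address $c$. Chebyshev's inequality gives $\mathbb P_c(K_c<K/(2M))\le4M/K\le1/4$. So with $\mathbb P_c$-probability at least $1/4$, the event $\mathcal E_c$ fails and $K_c\ge K/(2M)$.

**Step 3: Count mistakes.** Work on this last event. If the learner enters at least $U$ times, then fewer than $T_1$ of its first $U$ entries are at $c$. It therefore makes at least
$$U-T_1\ge\frac{MT_1}{16}\ge\frac K{32M}$$
mistakes. Otherwise it enters at $c$ fewer than $T_1$ times in the whole run, and makes at least $K_c-T_1\ge K/(4M)$ mistakes.

The expected number of mistakes under $\mathbb P_c$ is thus at least $K/(128M)$. By (P4), the bound (4) holds on average over $\sigma$, and hence for some $\sigma$. ∎

### B.3 Proof of Theorem 4

Let $R$ be the minimum in the theorem, so that $\sqrt K\le R\le K$. Choose
$$W=\min\{H,Kd/R\},\qquad w=\max\{1,\lfloor W/36\rfloor\},\qquad b=\max\{4,\lceil\log_2(18w/d)\rceil\}.$$

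We first check the conditions of the construction.

- Since $d\ge3$, we have $b\le w+3$. Also $w\le H/22$. Hence $h_\circ\le11w\le H/2$.
- By (P2), $d^\star\le2+d/3\le d$.
- If $M>16$, then $w>1$, and so $M\le36w/d\le W/d\le K/R\le\sqrt K$. If $M=16$, then $M^2\le K$ by assumption. So Lemma 4 applies.

Because $W\ge d$, in both cases
$$M\le16W/d\le16K/R.$$
Next, $w\ge W/72$ gives $n\ge SW/144$. Moreover, $SWK=\min\{SHK,SdK^2/R\}\ge R^2$. Therefore
$$\frac1{nK}\le\frac{144}{R^2},\qquad\frac{8mM}{nK^2}\le\frac{18432\,m}{SdK^2}\le\frac{18432}{R^2}.$$
The minimum in (4) is thus at least $R/137$. Since $137\cdot20\cdot2^{13}<10^8$, the theorem follows. ∎

### B.4 Proof of Theorem 5

Keep $R$ and $w$ from Appendix B.3. Replace $b$ by $\max\{b,\lfloor\frac12\log_2(K/n)\rfloor\}$, which preserves $d^\star\le d$.

If $b$ increases, then $M\le\sqrt{K/n}\le\min\{\sqrt K,12K/R\}$ and
$$h_\circ\le\tfrac12\log_2K+7w\le H/6+7H/22\le H/2.$$
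Whether or not $b$ increases, Lemma 4 applies and $M\le16K/R$.

Now $M\ge\frac12\sqrt{K/n}$, so $T=K/M^2\le4n$ and $\kappa\ge1/40$. Property (P3) gives $\gamma_{\min}\ge1/2560$. By (4), the regret is at least $R/(640\cdot2^{13})\ge10^{-8}R$. ∎

## C Proof of Theorem 3

**Upper bound.** Run Algorithm 1 with $D=D_q$, $\lambda=0$, $\xi=1/K$, and all learning rates equal to $\eta=\sqrt{SD/(K\ln(eK))}$. The integral in (3), with $h_0=1$, gives $\Gamma_k\le2\eta\ln(eK)$. Every benchmark gate has $K\,\mathbb P(L(g)>D)\le\sqrt{SDK}$. Forced exploration costs at most $1$ in total. By Lemma 1,
$$\mathrm{Reg}_q(K)\le1+\sqrt{SDK}+(2+\ln2)\sqrt{SDK\ln(eK)}\le5\sqrt{SDK\ln(eK)}.$$
The regret is also at most $K$.

**Lower bound.** The gate $g^\star$ of Appendix B.1 has $\mathbb P(L(g^\star)>h)\le\max\{2^{-h},1/M\}$ and $L(g^\star)\le h_\circ$. It therefore satisfies the tail bound whenever $1/M\le q(h_\circ)$. With $m=0$, the minimum in (4) equals $\min\{K/M,\sqrt{nK}\}$. It remains to choose $b$ and $w$.

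If $D_q<24$, take $b=4$ and $w=1$. Then $h_\circ=11\le H/2$, $q(11)\ge1/16$ and $K\ge M^2$. The minimum is $\min\{K/16,\sqrt{(S-1)K}\}=\Omega(R_q)$.

If $D_q\ge24$, put $h_1=\lfloor D_q/2\rfloor\ge12$. By the definition of $D_q$, we have $q(h_1)>\sqrt{Sh_1/K}$. Take
$$w=\lfloor h_1/12\rfloor,\qquad b=\max\{4,\lceil\log_2(1/q(h_1))\rceil\}\le h_1/4+1.$$
Then $h_\circ\le h_1\le H/2$ and $1/M\le q(h_1)\le q(h_\circ)$. Furthermore,
$$M\le\max\{16,\,2\sqrt{K/(Sh_1)}\}\le\sqrt K,\qquad n\ge SD_q/144.$$
So Lemma 4 applies, and $\min\{K/M,\sqrt{nK}\}=\Omega(R_q)$. ∎
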